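# Smooth Stability under Truncation: Flexibility of Trees and Rigidity of Rings, Grids and the CP Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of a rank-adaptive tensor method is *stable*, in the sense of Grasedyck and Krämer, if it does not raise the rank and depends continuously on the iterate, also where the rank changes. We ask where such a step can move a tensor if it is moreover differentiable. In tree networks, smooth stable flows reach every tangent direction, and we prove that this property characterizes trees among all connected graphs. Long tensor rings and large square grids are *rigid*: a stable map with invertible derivative at a generic tensor can only change the basis in each mode of that tensor. Stable flows are rigid in the same way for rings of uniform rank and for the CP format, in large cubical formats up to nearly the generic rank. Hence, unless changes of basis already reach all nearby tensors of the given rank, no twice continuously differentiable stable method that leaves exact solutions fixed converges linearly in these formats, even for full sampling.

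**Keywords.** stability, rank adaption, tensor completion, tensor ring, PEPS, CP format, rank preservers

**AMS subject classifications.** 15A69, 15A86, 14N07, 65F55

## 1 Introduction

A rank-adaptive method moves its iterate between sets of different rank. Grasedyck and Krämer [1] observed that alternating least squares (ALS) is discontinuous at these transitions. They called a method without this defect *stable* and constructed one, SALSA, for the tensor train (TT) format. Their definition makes sense in any format. In this article we show that, once one derivative is required, it becomes a severe restriction in formats with loops.

### 1.1 Smooth Stability through the Example of Matrix Completion

Let the target $M$ be known on a sampling set $P$. Let $\Pi_P$ set all other entries to zero, and write $\|Z\|_P=\|\Pi_PZ\|$ with the Frobenius norm.

**Example 1.1** (Two stable matrix steps). For $\omega>0$ let
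$$F(A):=AA^T(AA^T+\omega^2I)^{-1}.$$
For full sampling, the SALSA step is $A\mapsto F(A)M$, up to the scaling of $\omega$. Compare it with $A\mapsto A+F(A)\Pi_P(M-A)$. Both maps are smooth and keep the columns in the range of $A$. For full sampling and diagonal matrices, they act on an entry $\sigma$ with target $\sigma_*$ by
$$\sigma\mapsto\frac{\sigma^2}{\sigma^2+\omega^2}\,\sigma_*\qquad\text{and}\qquad\sigma\mapsto\sigma+\frac{\sigma^2}{\sigma^2+\omega^2}\,(\sigma_*-\sigma).$$
The first step collapses a small singular value to $O(\sigma^2)$, which is why [1] imposes a lower limit on singular values. The second retains it to first order and leaves $M$ fixed.

We want to know which formats admit steps of the second kind.

Let $V=V_1\otimes\dots\otimes V_d$ with $V_\mu=\mathbb R^{n_\mu}$ and $n_\mu\ge2$. A *format* is a family of polynomial maps $\tau_r$ into $V$, and $X_r$ denotes the closure of the image of $\tau_r$.

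- In the *network format* of a connected simple graph $\Gamma$ on $\{1,\dots,d\}$, a rank $r$ assigns a positive integer to every edge. The map $\tau_r$ contracts cores $G_\mu\in V_\mu\otimes\bigotimes_{e\ni\mu}\mathbb R^{r_e}$ along the edges. Paths give tensor trains, cycles give tensor rings, and grids give PEPS.
- In the *CP format*, $\tau_r$ adds $r$ elementary tensors.

*Generic* means outside a lower-dimensional semialgebraic set of parameters. Near a generic $A=\tau_r(G)$, the set $X_r$ is a manifold with $T_AX_r=\operatorname{im}D\tau_r(G)$.

**Definition 1.2** (Stable maps and stable directions). Let $\mathcal O\subset V$ be open.

- A continuous map $f:\mathcal O\to V$ is *stable* if $f(\mathcal O\cap X_s)\subset X_s$ for all ranks $s$.
- A $C^1$ vector field $\xi$ on $\mathcal O$ is *stable* if its local flow maps, for positive and negative times, are stable.
- $\mathcal S(A)$ is the set of values $\xi(A)$ of all stable fields defined near $A$.

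The map induced by a stable method in the sense of [1, Definition 1.1] is a stable map. If a tensor has several minimal ranks, we read representation independence as covering that choice too.

Nagumo's theorem [2] states that the forward flow of a locally Lipschitz field preserves a closed set if the field lies in the tangent cone at each point of the set. So $\xi$ is stable if and only if every $C\in\mathcal O\cap X_s$ lies on a curve in $X_s$ that passes through it with velocity $\xi(C)$. Composing flows then shows that the stable fields form a vector space.

Let $\mathcal G$ be the group of invertible maps $g_1\otimes\dots\otimes g_d$, and let $\mathfrak g\subset\operatorname{End}V$ be its Lie algebra. All $X_s$ are $\mathcal G$-invariant, so for generic $A\in X_r$
$$\mathfrak gA\ \subset\ \mathcal S(A)\ \subset\ T_AX_r.\tag{1.1}$$

We prove that the right inclusion is an equality for all mode sizes and ranks exactly when $\Gamma$ is a tree. The left inclusion is an equality in the following cases, stated for equal mode sizes $n$ and uniform rank $r\ge2$, with $\ell=2\lceil\log_nr\rceil+1$ and $m=d(n-1)+1$.

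| Format | Condition | Reference |
|---|---|---|
| Ring | $d\ge4\ell$ | Theorem 4.5, Lemma 4.6 |
| Square grid | side length $\ge2\ell$ | Theorem 4.5, Lemma 4.6 |
| CP, $d\ge3$ | $r\le n^d/m-3m$ | Theorem 5.4 |
| Ring, only uniform ranks admitted | $d\ge12\ell$ | Theorem 5.5 |

For a ring with $n=2$, $d=128$ and $r=16$, at most $385$ of more than $30\,000$ tangent dimensions are stable.

### 1.2 Relation to Other Results on Tensor Formats and Rank Preservers

SALSA has been related to log-det minimization and carried over to general trees by Krämer [3]. The best known defects of loops are that the image of $\tau_r$ need not be closed [4, 5] and that rounding need not find minimal ranks [6]. The obstruction found here is local and occurs at generic points, where $X_r$ is a manifold and the representation is well understood [7].

*Linear* maps that preserve ranks are a classical subject [8, 9]. Gesmundo, Han and Lovitz [10] show that the linear symmetries of the CP variety are changes of basis and permutations of modes for $r<n^{\lfloor d/2\rfloor}$. Biaggi et al. [11] treat them when $X_{r+1}$ has the expected dimension. Our maps are nonlinear and defined only near one point. The linear theory does not predict the answer, since for tensor trains nonlinear stable flows go far beyond changes of basis. Ranks for which $\mathcal G$ has an open orbit, so that (1.1) leaves nothing to decide, are studied by Jacobsson [12]. To our knowledge, the nonlinear question has not been considered before.

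The underlying mechanism is that of Whitney's cross-ratio example [13]: a derivative must preserve the linear invariants of tangent cones. A related principle for projections of varieties is used by Fu and Hwang [14]. Lemma 4.4 is the standard uniqueness argument for injective networks [15]. Lemma 5.2 adapts the stationarity argument of Ådlandsvik and Nenashev as presented in [16].

**Outline.** Section 2 treats matrices and Section 3 trees. In the main Section 4 we reduce networks with loops to three regions, prove rigidity and characterize trees. Section 5 covers formats with a single rank parameter. Section 6 draws the consequences for iterative methods.

## 2 Stable Maps in the Matrix Case

For $J\subset\{1,\dots,d\}$ let $V_J=\bigotimes_{\mu\in J}V_\mu$. Let $U_J(A)\subset V_J$ be the column space of the matricization $A^{(J)}$, and set
$$W_J(A):=U_J(A)^\perp,\qquad N_J(A):=W_J(A)\otimes W_{J^c}(A),\qquad T_J(A):=N_J(A)^\perp .$$
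Thus $T_J(A)$ is the tangent space at $A^{(J)}$ to the matrices of the same rank. For $J\subset J'$ we have $W_J(A)\otimes V_{J'\setminus J}\subset W_{J'}(A)$. In this section $d=2$, and we omit the index $J=\{1\}$.

Let $A\in\mathbb R^{p\times q}$ have rank $k<\min(p,q)$. Let $f$ be differentiable at $A$ and not increase the rank of any matrix near $A$. Put $B=f(A)$ and $\Lambda=Df(A)$, and let $\pi$ be the orthogonal projection onto $N(B)$.

**Definition 2.1** (Lossless step). The map $f$ is *lossless* at $A$ if $\operatorname{rank}B=k$ and $\bar\Lambda:=\pi\Lambda|_{N(A)}$ is injective.

If $\operatorname{rank}B=k$ and $f$ is not lossless, then some $0\ne Z\in N(A)$ has $\Lambda Z\in T(B)$. For small $t$ this gives
$$\sigma_{k+1}(A+tZ)=|t|\,\|Z\|_2,\qquad\sigma_{k+1}(f(A+tZ))=o(t).\tag{2.1}$$
This is the collapse seen in Example 1.1.

**Lemma 2.2** (Derivative on the normal space).

(a) *If $\Lambda$ is invertible, then $f$ is lossless at $A$.*

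(b) *If $f$ is lossless at $A$, then $\Lambda^T$ maps $N(B)$ bijectively onto $N(A)$. On $N(B)$ it is either* straight, *$x\otimes y\mapsto Qx\otimes Q'y$, or* swapped, *$x\otimes y\mapsto Qy\otimes Q'x$, with injective $Q,Q'$. The swapped case requires $p=q$.*

*Proof.* The Schur complement shows that if $B+tZ+o(t)$ has rank at most $\operatorname{rank}B+j$ for small $t$, then $\operatorname{rank}\pi Z\le j$. Let $k'=\operatorname{rank}B\le k$. Every element of $T(A)$ is the velocity of a curve of rank $k$ through $A$. So the linear space $\pi\Lambda T(A)$ consists of $(p-k')\times(q-k')$ matrices of rank at most $k-k'$.

(a) This space has dimension at least
$$\dim T(A)-\dim T(B)=(k-k')(p+q-k-k').$$
By Flanders' theorem [17], a space of $a\times b$ matrices of rank at most $j$ has dimension at most $j\max(a,b)$. Since $k<\min(p,q)$, this forces $k'=k$. Hence $\Lambda T(A)=T(B)$, and $\bar\Lambda$ is bijective.

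(b) Here $\Lambda T(A)\subset T(B)$, so $\Lambda^T$ maps $N(B)$ into $N(A)$ and equals $\bar\Lambda^T$ there. The curves $A+t\,x\otimes y$ show that the bijection $\bar\Lambda$ preserves rank one. The vanishing of the $2\times2$ minors is a polynomial identity, so this also holds over $\mathbb C$. By Marcus and Moyls [8], such a map is straight or, for square matrices, swapped. A real Kronecker product has real factors, and transposition preserves both types. ∎

## 3 Smooth Stable Microsteps for Tree Networks

Let $\Gamma$ be a tree. Then $X_r$ consists of the tensors whose matricization at each edge $e$ has rank at most $r_e$ [18]. Using the filter of [1], we define
$$\mathcal F_\mu(A):=I_{V_\mu}\otimes\bigotimes_JF(A^{(J)}),\qquad f_\mu(A,M):=A+\mathcal F_\mu(A)\,\Pi_P(M-A),$$
where $J$ runs over the components of $\Gamma-\mu$. Let $\mathcal M(\cdot,M)$ be the sweep composed of $f_1(\cdot,M),\dots,f_d(\cdot,M)$.

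**Theorem 3.1** (Flexibility of trees).

(a) *The sweep is smooth in $(A,M)$, stable in $A$, and satisfies $\mathcal M(A,A)=A$.*

(b) *$\mathcal S(A)=T_AX_r$ for generic $A\in X_r$.*

(c) *Let $M\in X_r$ be generic and let $\Pi_P$ be injective on $T_MX_r$. Then $\mathcal M(\cdot,M)$ has an invertible derivative at $M$, and its iterates converge linearly to $M$ from all nearby points of $X_r$.*

*Proof.* The operator $\mathcal F_\mu(A)$ is smooth in $A$, positive semidefinite and of norm less than $1$. Its range is $E_\mu(A)=V_\mu\otimes\bigotimes_JU_J(A)$, which contains $A$. In any representation of $A$, all elements of $E_\mu(A)$ arise by replacing the core $G_\mu$. So $E_\mu(A)\subset X_s$ whenever $A\in X_s$. This proves (a), and it shows that each field $A\mapsto\mathcal F_\mu(A)Z$ with $Z\in V$ is stable.

We may assume that $r$ is attained by the generic element of $X_r$. Then $T_AX_r=\sum_\mu E_\mu(A)$, which gives (b).

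For (c) put $T=T_MX_r$ and $\mathcal F_\mu=\mathcal F_\mu(M)$. The derivative of $f_\mu(\cdot,M)$ at $M$ is $I-\mathcal F_\mu\Pi_P$. It is invertible and preserves $T$. Since $\mathcal F_\mu^2\preceq\mathcal F_\mu$,
$$\|Z-\mathcal F_\mu\Pi_PZ\|_P^2\le\|Z\|_P^2-\langle\Pi_PZ,\mathcal F_\mu\Pi_PZ\rangle .$$
Suppose the product of these derivatives preserves $\|Z\|_P$ for some $Z\in T$. Then successively $\mathcal F_\mu\Pi_PZ=0$ for all $\mu$. So $\Pi_PZ\perp T$, hence $\|Z\|_P=0$ and $Z=0$. The derivative of the sweep is therefore a strict contraction of $(T,\|\cdot\|_P)$. For $A\in X_r$ near $M$, the error $A-M$ lies within $O(\|A-M\|^2)$ of $T$, and linear convergence follows. ∎

## 4 Generalization to Networks with Loops

We call $J$ a *connected cut* if $J$ and $J^c$ both induce nonempty connected subgraphs.

**Lemma 4.1** (Preserved matricizations). *For every connected cut $J$ and $k\ge1$, the set $\{C:\operatorname{rank}C^{(J)}\le k\}$ is one of the sets $X_s$.*

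*Proof.* Assign rank $k$ to one edge between $J$ and $J^c$. Assign sufficiently large ranks to spanning trees of $J$ and of $J^c$, and rank $1$ to all other edges. ∎

So Section 2 applies to every connected cut. We call a stable map *lossless* at $A\neq0$ if it is differentiable at $A$ and lossless for every connected cut with $N_J(A)\ne0$. By Lemma 2.2(a), an invertible derivative suffices. We keep the notation $B=f(A)$ and $\Lambda=Df(A)$.

### 4.1 Reduction to Three Regions

**Lemma 4.2** (Factorization of the derivative). *Let $\Gamma$ be 2-connected. Let $I,I'$ be disjoint connected cuts joined by an edge, and let $K=(I\cup I')^c\ne\emptyset$. Suppose that $W_I(A)$ and $W_{I'}(A)$ have dimension at least $2$ and that $f$ is stable and lossless at $A$. Then*
$$\Lambda^T=Q\otimes\Big(\bigotimes_{\mu\in K}g_\mu\Big)\otimes Q'\qquad\text{on }W_I(B)\otimes V_K\otimes W_{I'}(B),$$
*with $g_\mu\in GL(V_\mu)$ and isomorphisms $Q:W_I(B)\to W_I(A)$ and $Q':W_{I'}(B)\to W_{I'}(A)$.*

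*Proof.* Contract $I$ and $I'$ to one vertex each. The result is 2-connected, because $I^c$, $I'^c$ and each $\Gamma-\mu$ are connected. The vertices of a 2-connected graph can be numbered from one end of a given edge to the other so that every other vertex has an earlier and a later neighbor [19]. Hence $K$ has an ordering $\mu_1,\dots,\mu_p$ for which all
$$I_j=I\cup\{\mu_1,\dots,\mu_j\},\qquad0\le j\le p,$$
are connected cuts. The spaces $W_{I_j}$ and $W_{I_j^c}$ have dimension at least $2$ for $A$, and the same dimensions for $B$. So Lemma 2.2(b) applies to each $I_j$.

We claim that all these cuts are straight. A swapped cut has $\dim V_{I_j}=\dim V_{I_j^c}$, so there is at most one, and a neighboring cut is then straight. After passing to complements if necessary, some $J$ is swapped and $J\cup\{\mu\}$ is straight. Let $J'=(J\cup\{\mu\})^c$. Fix nonzero $x\in W_J(B)$ and $v\in V_\mu$, and consider
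$$U_{J'}\big(\Lambda^T(x\otimes v\otimes y)\big),\qquad0\ne y\in W_{J'}(B).$$
By the swapped formula, this space does not depend on $y$. By the straight formula, it is spanned by the image of $y$ under an injective linear map. This contradicts $\dim W_{J'}(B)\ge2$.

Now regard the restriction of $\Lambda^T$ as an element of
$$\operatorname{Hom}(W_I(B),V_I)\otimes\operatorname{End}V_{\mu_1}\otimes\dots\otimes\operatorname{End}V_{\mu_p}\otimes\operatorname{Hom}(W_{I'}(B),V_{I'}).$$
All its TT-ranks equal one, so it is elementary. It is an injective map, and therefore so are its factors. The cuts $I_0$ and $I_p$ identify the ranges of $Q$ and $Q'$. ∎

### 4.2 Rigidity of the Whole Network

For $A=\tau_r(G)$, let $G^J$ be the *interface map* obtained by contracting the cores in $J$. It maps the space of the edge indices leaving $J$ to $V_J$.

**Definition 4.3** (Frame). A *frame* of $A=\tau_r(G)$ is a partition of the vertices into connected sets $J_1,\dots,J_4$, indexed modulo $4$, with two properties:

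- Distinct sets $J_i,J_j$ are joined by an edge exactly if $j=i\pm1$.
- Each $G^{J_i}$ is injective, with range of codimension at least $2$.

We write $K_i=J_i\cup J_{i+1}$.

**Lemma 4.4** (Subspaces determine the tensor). *If $A$ has a frame and $U_{K_i}(C)\subset U_{K_i}(A)$ for all $i$, then $C\in\mathbb RA$.*

*Proof.* We have $A=\Psi(\iota_1\otimes\dots\otimes\iota_4)$, where $\Psi=\bigotimes_iG^{J_i}$ is injective and $\iota_i$ is the identity matrix on the edges between $J_i$ and $J_{i+1}$. The space $U_{K_i}(A)$ is the image under $G^{J_i}\otimes G^{J_{i+1}}$ of the tensors that have $\iota_i$ as a factor. So $C=\Psi(C')$ for a unique $C'$, and $C'$ has all four $\iota_i$ as factors. ∎

**Theorem 4.5** (Rigidity of loops). *Let $\Gamma$ be 2-connected and let $A$ have a frame. If a stable map $f$ is lossless at $A$, in particular if $Df(A)$ exists and is invertible, then*
$$f(A)\in\mathcal GA .$$
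*Moreover, $\mathcal S(A)=\mathfrak gA$.*

*Proof.* For each $i$ apply Lemma 4.2 with $I=J_{i+3}$, $K=K_i$ and $I'=J_{i+2}$. It expresses $\Lambda^T$ as a Kronecker product on
$$E_i=V_{K_i}\otimes W_{J_{i+2}}(B)\otimes W_{J_{i+3}}(B).$$
Both $E_{i-1}$ and $E_i$ contain $V_{J_i}\otimes\bigotimes_{j\ne i}W_{J_j}(B)$. On this space the two formulas describe the same nonzero Kronecker product. Hence their factors $g_\mu$, $\mu\in J_i$, agree up to scalars. We may thus use a single $g=\bigotimes_\mu g_\mu\in\mathcal G$ in all four formulas. Write $g_{K_i}=\bigotimes_{\mu\in K_i}g_\mu$.

The space $W_{K_i}(B)\otimes W_{J_{i+2}}(B)\otimes W_{J_{i+3}}(B)$ lies in both $E_i$ and $N_{K_i}(B)$. So $\Lambda^T$ maps it into $N_{K_i}(A)$, which gives
$$g_{K_i}W_{K_i}(B)\subset W_{K_i}(A).$$
The dimensions agree, so equality holds. Taking orthogonal complements, $U_{K_i}(g^{-T}B)=U_{K_i}(A)$ for all $i$. By Lemma 4.4, $B$ is a nonzero multiple of $g^TA$.

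The flow maps of a stable field have invertible derivatives. So the integral curve through $A$ stays in $\mathcal GA$. This semialgebraic orbit is an embedded submanifold with tangent space $\mathfrak gA$. ∎

**Lemma 4.6** (Existence of frames). *Let all mode sizes equal $n$ and all ranks equal $r\ge2$. Put $\kappa=\lceil\log_nr\rceil$ and $\ell=2\kappa+1$. For generic cores, $G^J$ is injective with range of codimension at least $2$ in the following cases:*

- *$J$ is a proper arc of a ring and has at least $\ell$ vertices;*
- *$J$ is a quadrant of a grid and has side lengths $m_1,m_2\ge\ell$.*

*So generic tensors have a frame for rings with $d\ge4\ell$ and for square grids of side length at least $2\ell$.*

*Proof.* One injective example suffices. Count all indices from $0$. Say that a core *reads* along a path if its entry is $1$ for $\alpha=n\beta+i$ and $0$ otherwise, where $\alpha$ is the incoming, $\beta$ the outgoing and $i$ the mode index. A chain of at least $\kappa$ reading cores writes the $n$-ary digits of $\alpha$ into its mode indices and emits the index $0$.

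In an arc, let the first $\kappa$ cores read from the left and the others from the right. In a quadrant, each leaving edge starts a row or a column. Let the core at $(a,b)$ read along its row if $a+b$ is even and along its column otherwise, passing on the other index unchanged. A missing edge at the outer boundary counts as index $0$.

In both cases, distinct boundary indices are mapped to distinct unit tensors. The codimension is at least $2$ because $n^\ell\ge2r^2$ and $n^{m_1m_2}\ge2r^{m_1+m_2}$. ∎

Both graphs contain a Hamiltonian path, so $X_r$ contains the tensor trains of rank $r$. Their dimension formula [20] gives
$$\dim X_r\ge(d-2\kappa)(n-1)r^2+1,\qquad\text{whereas}\qquad\dim\mathfrak gA\le d(n^2-1)+1.\tag{4.1}$$
Since $d>8\kappa$, we have $\mathcal S(A)\ne T_AX_r$ whenever $3r^2\ge4(n+1)$. For $n=2$ this covers every $r\ge2$.

### 4.3 A Characterization of Trees

Short loops need a different argument, because a triangle has no frame.

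**Theorem 4.7** (Only trees are flexible). *A connected graph is a tree if and only if $\mathcal S(A)=T_AX_r$ holds for all mode sizes, all ranks $r$ and generic $A\in X_r$.*

*Proof.* One direction is Theorem 3.1(b).

*1. The triangle.* Take mode sizes $(16,10,16)$ and $r=(r_{12},r_{23},r_{31})=(8,8,1)$. View a tensor as ten $16\times16$ matrices, split into $8\times8$ blocks. Let $\pi_{11}$ and $\pi_{22}$ extract the diagonal blocks, with values in $E=\mathbb R^{8\times10\times8}$.

A tensor in the image of $\tau_{(8,8,2)}$ has slices $S_1G(i)S_1'+S_2G(i)S_2'$, with $G\in E$, $S_j\in\mathbb R^{16\times8}$ and $S_j'\in\mathbb R^{8\times16}$. Let $Y$ be the closure of the set of pairs
$$(\pi_{11}C,\ h\,\pi_{22}C),$$
where $C$ is such a tensor and $h=h_1\otimes h_2\otimes h_3$ acts on $E$. The factors $h_1,h_3$ can be absorbed into $S_j,S_j'$. Hence
$$\dim Y\le640+8\cdot64+100=1252<1280=\dim(E\times E).\tag{4.2}$$

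Suppose that $\mathcal S(A)=T_AX_r$ for some $A$ whose first and third matricizations have rank $8$. After a change of basis, $A=\operatorname{diag}(\alpha_0,0)$. Composing the flows of fields whose values span $\mathcal S(A)$, we reach a whole neighborhood of $A$ in $X_r$. So for all $\alpha,\beta\in E$ near $\alpha_0$, some stable local diffeomorphism $f$ maps $\operatorname{diag}(\alpha,0)$ to $\operatorname{diag}(\beta,0)$.

Apply Lemma 4.2 at $\operatorname{diag}(\alpha,0)$, with $I=\{1\}$, $K=\{2\}$ and $I'=\{3\}$. It gives $\pi_{22}\Lambda=h\,\pi_{22}$ for an invertible Kronecker product $h$. The tensor $C_t=\operatorname{diag}(\alpha,t\alpha)$ lies in $X_{(8,8,2)}$, and so does $f(C_t)$. Therefore
$$Y\ni\big(\pi_{11}f(C_t),\ t^{-1}h^{-1}\pi_{22}f(C_t)\big)\longrightarrow(\beta,\alpha)\qquad(t\to0).$$
Thus $Y$ contains an open set, which contradicts (4.2).

*2. Any graph with a cycle.* Let $1,2,3$ be consecutive vertices of the cycle, with the mode sizes above. For a triangle rank $s$, define $\hat s$ by $s_{12},s_{23}$ on the corresponding edges, $s_{31}$ on the rest of the cycle, and $1$ elsewhere. A generic element of $X_{\hat r}$ has the form $A\otimes e$, with $A$ as above and $e$ a unit elementary tensor on the remaining modes.

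Tensoring with $e$ maps $X_s$ into $X_{\hat s}$, and contraction with $e$ maps $X_{\hat s}$ into $X_s$. So if $\xi$ is stable for $\Gamma$, the contraction of $\xi(C\otimes e)$ with $e$ is a stable field for the triangle. Hence $\mathcal S(A\otimes e)=T_{A\otimes e}X_{\hat r}$ would contradict part 1. ∎

## 5 Formats with a Single Rank Parameter

Lemma 4.1 uses very unbalanced ranks. We now show that rigidity also arises from two or three consecutive values of a single rank parameter.

### 5.1 Adding One Elementary Tensor

For a nonzero elementary tensor $x=x_1\otimes\dots\otimes x_d$, the tangent space to the elementary tensors is $\mathfrak gx$. It has dimension $m=1+\sum_\mu(n_\mu-1)$. A *$\mu$-neighbor* $x'$ of $x$ arises by replacing $x_\mu$ by a linearly independent vector. The dimension of $\mathfrak gx+\mathfrak gx'$ depends only on $\mu$ and is at most $2m-1$.

**Lemma 5.1** (Linearization). *Let $T\subset V$ be a subspace and $\Lambda\in\operatorname{End}V$. Suppose that $\Lambda x\in T+\mathfrak gx$ for generic elementary $x$. Suppose also that $T\cap(\mathfrak gx+\mathfrak gx')=0$ for every $\mu$ and generic pairs of $\mu$-neighbors. Then $\operatorname{im}(\Lambda-g)\subset T$ for some $g\in\mathfrak g$.*

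*Proof.* Let $\eta(x)$ be the $\mathfrak gx$-component of $\Lambda x\in T\oplus\mathfrak gx$. It is a rational function of $x_1,\dots,x_d$. For generic $\mu$-neighbors, $x+x'$ is elementary and
$$\eta(x+x')-\eta(x)-\eta(x')\in T\cap(\mathfrak gx+\mathfrak gx')=0 .$$
Differentiating this identity shows that $\eta$ is linear in $x_\mu$, with coefficients rational in the other factors. This holds for all $\mu$, so $\eta$ is a multilinear polynomial.

Thus $\eta(x)=gx$ for some $g\in\operatorname{End}V$ that is tangent to the real, and hence to the complex, elementary tensors. So $e^{tg}$ preserves elementary tensors. By Westwick's theorem [9], an invertible linear map with this property is a Kronecker product up to a permutation of modes. Hence $g\in\mathfrak g$. Finally, $(\Lambda-g)x\in T$ for generic $x$, and these span $V$. ∎

### 5.2 The CP Format

Let $d\ge3$. Let $\rho$ be any integer such that the spaces $\mathfrak gb_1,\dots,\mathfrak gb_\rho$ are independent for generic elementary $b_i$. By Blomenhofer and Casarotti [16, Theorem 4.8], this holds for all $\rho\le\dim V/m-m$.

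**Lemma 5.2** (General position). *Let $L\subset V$ be a subspace with $s+\dim L\le\rho$. Then $L,\mathfrak gb_1,\dots,\mathfrak gb_s$ are independent for generic elementary $b_i$.*

*Proof.* For generic $b_1,\dots,b_\rho$, the dimension $l_j$ of $L_I=L\cap\sum_{i\in I}\mathfrak gb_i$ depends only on $j=|I|$. Suppose $l_j=l_{j+1}$ and $|I|=j+1$. Then $L_I=L_{I\setminus\{i\}}$ for all $i\in I$, and directness of the sum gives $L_I=0$. So $l_s>0$ would imply $l_\rho\ge l_s+\rho-s>\dim L$. ∎

By (1.1), a stable field satisfies
$$\xi(b_1+\dots+b_s)\in\mathfrak gb_1+\dots+\mathfrak gb_s\tag{5.1}$$
for generic $b_i$ whose sum lies in its domain. By continuity, (5.1) remains true whenever the $b_i$ are nonzero and the sum on the right is direct.

**Lemma 5.3** (Rigidity up to weights). *Let $s+2m-1\le\rho$. Let $a_1,\dots,a_s$ be generic elementary tensors, $A=\sum_ia_i$ and $T=\sum_i\mathfrak ga_i$. For every stable field $\xi$ near $A$ there is a $g\in\mathfrak g$ with*
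$$\operatorname{im}(D\xi(A)-g)\subset T,\qquad\xi(A)-gA\in\operatorname{span}(a_1,\dots,a_s).$$

*Proof.* By Lemma 5.2, the following hold on a nonempty Zariski open set of tuples, for all $i$ and $\mu$:

(i) The sum $T$ is direct, and $T\cap(\mathfrak gx+\mathfrak gx')=0$ for generic pairs of $\mu$-neighbors.

(ii) $T\cap(\mathfrak ga_i+\mathfrak gw)=\mathfrak ga_i$ for a generic $\mu$-neighbor $w$ of $a_i$.

Let $\Lambda=D\xi(A)$. For generic $x$, (5.1) gives $\xi(A+tx)\in T+\mathfrak gx$, so $\Lambda x\in T+\mathfrak gx$. Lemma 5.1 provides $g$. After subtracting the stable field $C\mapsto gC$, we may assume $\operatorname{im}\Lambda\subset T$.

Fix a complement $\mathfrak h$ of $\{h\in\mathfrak g:ha_1=0\}$ in $\mathfrak g$, and let $w$ be a $\mu$-neighbor of $a_1$ as in (ii). By (5.1),
$$\xi(A+tw)\in h_t(a_1+tw)+\sum_{i\ge2}\mathfrak ga_i$$
for a unique $h_t\in\mathfrak h$, continuous in $t$. Here $h_0a_1$ is the $\mathfrak ga_1$-component of $\xi(A)$, so $h_0$ does not depend on $w$. Modulo $T$, the left side is $o(t)$ and the right side is $t\,h_tw$. Hence $h_0w\in T$, and $h_0w\in\mathfrak ga_1$ by (ii).

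Write $a_1=\bigotimes_\nu u_\nu$, and write $h_0$ as a sum of maps $h^{(\nu)}$ acting on single modes. For $\nu\ne\mu$, pass to the quotients $V_\mu/\mathbb Ru_\mu$ and $V_\nu/\mathbb Ru_\nu$. This annihilates $\mathfrak ga_1$ and all terms of $h_0w$ except the $\nu$-th. So $h^{(\nu)}u_\nu\in\mathbb Ru_\nu$. Using $\mu=1$ and $\mu=2$, we obtain $h_0a_1\in\mathbb Ra_1$. The same argument applies to each $a_i$. ∎

To exclude a change of the weights, we let two terms of a decomposition of length $r+1$ collide.

**Theorem 5.4** (Rigidity of the CP format). *Let $r+2m\le\rho$, which holds with the above choice of $\rho$ for all $r\le\dim V/m-3m$. Then $\mathcal S(A)=\mathfrak gA$ for generic $A\in X_r$.*

*Proof.* Let $A=\sum_ia_i$, $T=\sum_i\mathfrak ga_i$, and let $\xi$ be stable with $\Lambda=D\xi(A)$. By Lemma 5.3 we may assume
$$\operatorname{im}\Lambda\subset T,\qquad\xi(A)=\sum_i\lambda_ia_i .$$
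By symmetry it suffices to show $\lambda_1=0$.

*1. The collision.* Write $a_1=\bigotimes_\nu u_\nu$. For generic vectors $v_\nu$ set
$$\gamma(t)=\bigotimes_\nu(u_\nu+tv_\nu)=a_1+t\gamma_1+t^2\gamma_2+\dots,$$
$$p_t=\frac{\gamma(t)+\gamma(-t)}2,\qquad q_t=\frac{\gamma(t)-\gamma(-t)}{2t},\qquad A_t=p_t+\sum_{i\ge2}a_i .$$
The tuple $(\gamma(t)/2,\gamma(-t)/2,a_2,\dots,a_r)$ is generic for $t=1$. So Lemma 5.3, with $s=r+1$, applies to it for all but finitely many $t$. Denote the resulting objects by $T_t$ and $g_t$.

The rational curve $\mathfrak g\gamma(t)+\mathfrak g\gamma(-t)$ in the Grassmannian has a limit $L$ of dimension $2m$ as $t\to0$. It contains $\mathfrak ga_1$ and
$$\gamma_2=\lim_{t\to0}\frac{\gamma'(t)-\gamma'(-t)}{4t}.$$
The space $L$ depends only on the $u_\nu$ and $v_\nu$. By Lemma 5.2, the spaces $L,\mathfrak ga_2,\dots,\mathfrak ga_r,\mathfrak gz$ are therefore independent for generic data and generic elementary $z$. Hence
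$$T_t\to T_0:=L\oplus\bigoplus_{i\ge2}\mathfrak ga_i\supset T,\qquad T_0\cap\mathfrak gz=0,\qquad L\cap T=\mathfrak ga_1 .$$
Since $\gamma_2\notin\mathfrak ga_1$, it follows that $\gamma_2\notin T$.

*2. Convergence of $g_t$.* For generic $z$,
$$\operatorname{dist}(g_tz,T_t)=\operatorname{dist}(D\xi(A_t)z,T_t)\to\operatorname{dist}(\Lambda z,T_0)=0 .$$
The angle between $\mathfrak gz$ and $T_t$ is bounded below for small $t$, so $g_tz\to0$. Such $z$ span $V$, and thus $g_t\to0$.

*3. Comparison at second order.* By Lemma 5.3,
$$\xi(A_t)=g_tA_t+\alpha_tp_t+\beta_tq_t+\sum_{i\ge2}\lambda_{i,t}a_i .$$
We have $p_t=a_1+t^2\gamma_2+O(t^4)$ and $q_t=\gamma_1+O(t^2)$. The vectors $a_1,\gamma_1,a_2,\dots,a_r$ are independent and lie in $T$. So $\alpha_t\to\lambda_1$ and $\beta_t\to0$.

Now reduce modulo $T$. The left side is $\xi(A)+t^2\Lambda\gamma_2+o(t^2)\equiv o(t^2)$. On the right, $g_tA_t\equiv g_t(A_t-A)=o(t^2)$, so the right side is $\lambda_1t^2\gamma_2+o(t^2)$. Since $\gamma_2\notin T$, we conclude that $\lambda_1=0$. ∎

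Only the invariance of $X_r$, $X_{r+1}$ and $X_{r+2}$ was used. For equal mode sizes $n$, the generic orbit is open in $X_r$ if $r\le n$ (cf. [12]). For $r>n$ we have $\dim\mathfrak gA\le d(n^2-1)+1<rm=\dim X_r$. Within the range of the theorem, stable flows therefore reach all tangent directions exactly if $r\le n$.

### 5.3 Rings of Uniform Rank

**Theorem 5.5** (Rigidity from one rank increase). *Consider a ring with equal mode sizes $n$, uniform rank $r\ge2$ and $d\ge12\ell$, with $\ell$ as in Lemma 4.6. Let $A\in X_r$ be generic. If the flow of a $C^1$ field $\xi$ near $A$ preserves the two sets $X_r$ and $X_{r+1}$ of uniform rank, then $\xi(A)\in\mathfrak gA$.*

*Proof.* Let $A=\tau_r(G)$ and $\Lambda=D\xi(A)$. For an arc $J$, the rank of $C^{(J)}$ on $X_s$ is at most $s^2$. So for $s\in\{r,r+1\}$ and $C\in X_s$ near $A$,
$$\operatorname{rank}C^{(J)}=s^2\quad\Longrightarrow\quad\xi(C)\in T_J(C).\tag{5.2}$$

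Call a proper arc with at least $\ell$ vertices a *block*. For a block $J$, regard $G^J$ as an $r\times r$ matrix with entries in $V_J$. By Lemma 4.6, these entries are independent and span a proper subspace $U_J$.

Let $x$ be a generic elementary tensor, so that $x_J=\bigotimes_{\mu\in J}x_\mu\notin U_J$ for all blocks. Split $V_J$ into $U_J$, $\mathbb Rx_J$ and a complement, and label these summands $\mathsf a$, $\mathsf x$ and $*$. A tensor product over consecutive blocks then splits into summands indexed by words in these letters.

*1. If $J$ and $J^c$ are arcs with at least $3\ell$ vertices each, then*
$$\Lambda x\in T_J(A)+T_J(x).\tag{5.3}$$

Take $x$ small, and represent $A+x$ by the cores $\operatorname{diag}(G_\mu,x_\mu)$. Divide $J$ into three blocks. Write $J=J'\cup J''$, where $J'$ consists of the first block or of the first two. On the edge between $J'$ and $J''$ insert
$$\begin{pmatrix}I&\varepsilon c\\ \varepsilon c^T&1\end{pmatrix},\qquad0\ne c\in\mathbb R^r .$$
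For $\varepsilon\ne0$, the new interface map of $J$ has range $\hat U_J=U_J\oplus\mathbb Rx_J\oplus D$. Here $D$ is spanned by the $2r$ independent entries of $(G^{J'}c)\otimes x_{J''}$ and $x_{J'}\otimes(c^TG^{J''})$. So $\hat U_J$ has dimension $(r+1)^2$ and does not depend on $\varepsilon$.

Do the same in $J^c$. Applying (5.2) and letting $\varepsilon\to0$ gives $\xi(A+x)\perp\hat U_J^\perp\otimes\hat U_{J^c}^\perp$.

The words of $D$ are $\mathsf{axx},\mathsf{xaa}$ for one choice of $J'$ and $\mathsf{aax},\mathsf{xxa}$ for the other. So the two spaces $\hat U_J$ intersect in $U_J\oplus\mathbb Rx_J$, and their orthogonal complements span $(U_J\oplus\mathbb Rx_J)^\perp$. The four combinations of choices in $J$ and $J^c$ yield $\xi(A+x)\in T_J(A)+T_J(x)$. This space is unchanged when $x$ is scaled, and (5.3) follows.

*2. Linearization.* Divide the ring into consecutive blocks $J_1,\dots,J_4$ with at least $3\ell$ vertices each. They form a frame. Put $T=T_{K_1}(A)\cap T_{K_2}(A)$.

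The spaces $T_{K_i}(A)$ and $T_{K_i}(x)$ are sums of their word components. Their words contain $\mathsf{aa}$, respectively $\mathsf{xx}$, on $K_i$ or on $K_{i+2}$. By (5.3) for $K_1$ and $K_2$, every word of $\Lambda x$ thus has at least three letters $\mathsf a$ or at least three letters $\mathsf x$. Words of the first kind do not occur in $T_{K_i}(x)$. Therefore
$$\Lambda x=Z+\sum_{i=1}^4z_i\otimes x_{J_i^c},\qquad Z\in T,\quad z_i\in V_{J_i}.$$

Split $J_1$ into nonempty arcs $J',J''$, with $J''$ next to $J_2$. Take $\psi'\perp x_{J'}$ and $\psi''\perp x_{J''}$. For $i=2,3,4$ take $\phi_i\perp U_{J_i}$ with $\langle\phi_i,x_{J_i}\rangle=1$. By (5.3) for the arc $J''\cup J_2$,
$$0=\langle\psi'\otimes\psi''\otimes\phi_2\otimes\phi_3\otimes\phi_4,\ \Lambda x\rangle=\langle\psi'\otimes\psi'',z_1\rangle .$$
This holds for every splitting of $J_1$. In an orthogonal product basis containing $x_{J_1}$, the tensor $z_1$ therefore has no term that differs from $x_{J_1}$ in two or more modes. So $z_1\otimes x_{J_1^c}\in\mathfrak gx$, and likewise for the other $z_i$. Hence $\Lambda x\in T+\mathfrak gx$.

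Words of $T$ have at least three letters $\mathsf a$. Words of $\mathfrak gx+\mathfrak gx'$, for any neighbor $x'$, have at least two letters $\mathsf x$. So these spaces meet trivially and Lemma 5.1 applies. After subtracting an element of $\mathfrak g$, we may assume $\operatorname{im}\Lambda\subset T$.

*3. Conclusion.* Let $H$ be an $r\times r$ matrix that is not a multiple of $I$. Insert $I+tH$ between $J_3$ and $J_4$. This gives tensors $A+tw\in X_r$. For small $t$, their space $U_{K_1}$ is that of $A$, and
$$U_{K_3}(A+tw)=\{\Psi(Y\otimes(I+tH)):Y\in\mathbb R^{r\times r}\},$$
where $\Psi=G^{J_3}\otimes G^{J_4}$ is injective.

Let $\phi\in W_{K_1}(A)$. By (5.2), the contraction of $\xi(A+tw)$ with $\phi$ equals $\Psi(Y_t\otimes(I+tH))$, with $Y_t$ differentiable. Its derivative at $0$ lies in $U_{K_3}(A)$, because $\Lambda w\in T_{K_1}(A)$. So $Y_0\otimes H$ has the form $Y\otimes I$, which forces $Y_0=0$.

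Thus $U_{K_1}(\xi(A))\subset U_{K_1}(A)$, and the same holds for all $K_i$. Lemma 4.4 gives $\xi(A)\in\mathbb RA$. ∎

## 6 Consequences for Rank-Adaptive Methods

A *stable method* is a map $\mathcal M(A,M)$ of iterate and target that is stable in $A$ for every $M$. It may use all entries of $M$ and may consist of any fixed number of sweeps. We call it *exact* if $\mathcal M(A,A)=A$ for all $A$.

**Theorem 6.1** (Exact smooth methods are slow). *Let $M\in X_r$ be generic with $\mathcal S(M)\ne T_MX_r$. Let $\mathcal M$ be stable, exact and $C^2$ near $(M,M)$, and let $\theta\ge1$. Then there is a $c>0$ such that, for every small $\varepsilon$, some $A_0\in X_r$ with $\|A_0-M\|=\varepsilon$ has the following property. The iteration $A_{k+1}=\mathcal M(A_k,M)$ needs at least $c/\varepsilon$ steps to halve the error, unless the error exceeds $\theta\varepsilon$ on the way.*

*In particular, no bound $\|A_k-M\|\le\theta q^k\|A_0-M\|$ with $q<1$ holds for all $A_0\in X_r$ near $M$.*

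*Proof.* For $Z\in V$, the curve $t\mapsto\mathcal M(A,A+tZ)$ passes through $A$ and lies in every $X_s$ that contains $A$. Its velocity $\xi_Z(A)$ at $t=0$ is $C^1$ in $A$ and linear in $Z$. So $\xi_Z$ is a stable field. By Taylor's formula,
$$\|\mathcal M(A,M)-A-\xi_{M-A}(M)\|\le c_0\|A-M\|^2,\qquad\xi_{M-A}(M)\in\mathcal S(M).$$
Choose a unit vector $w\in T_MX_r$ orthogonal to $\mathcal S(M)$. Choose $A_0\in X_r$ at distance $\varepsilon$ from $M$ with $\langle w,A_0-M\rangle\ge3\varepsilon/4$. While the error is at most $\theta\varepsilon$, one step changes $\langle w,A_k-M\rangle$ by at most $c_0\theta^2\varepsilon^2$. So $c=1/(4c_0\theta^2)$ works. ∎

The hypothesis holds for the rings and grids above when $3r^2\ge4(n+1)$, and for the CP format when $n<r\le n^d/m-3m$. It also holds for suitable mode sizes and ranks on every graph with a cycle. For trees, Theorem 3.1 provides an exact smooth stable method that converges linearly.

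The next statement needs neither exactness nor a second derivative. The step may change in every iteration, as it does when $\omega$ is decreased.

**Theorem 6.2** (Convergence forces collapse). *Let $\Gamma$ be 2-connected, let generic elements of $X_r$ have a frame, and let $M\in X_r$ be generic. Then $M$ has a neighborhood $\mathcal U$ in $X_r$ with the following property. Let $A_{k+1}=f_k(A_k)$ be a sequence in $\mathcal U\setminus\mathcal GM$ that converges to $M$, where each $f_k$ is stable and differentiable at $A_k$. Then infinitely many $f_k$ exhibit the collapse (2.1) at $A_k$ for some connected cut.*

*Proof.* Choose $\mathcal U$ so that all its points have a frame, the same matricization ranks and the same orbit dimension. Suppose that no collapse occurs for $k\ge k_0$. Then these steps are lossless, and Theorem 4.5 gives $A_k\in\mathcal GA_{k_0}$. Hence $\mathcal GM$ lies in $\overline{\mathcal GA_{k_0}}\setminus\mathcal GA_{k_0}$. The frontier of a semialgebraic set has smaller dimension than the set [21]. This contradicts the equality of the orbit dimensions. ∎

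**Remark 6.3** (The derivative cannot be dropped). Fix finitely many ranks in any format, and triangulate a ball semialgebraically so that the corresponding sets $X_s$ meet it in unions of simplices [21]. A generic point of $X_r$ in the ball lies in an open simplex of dimension $\dim X_r$. Moving the center of a stellar subdivision carries it to any other point of that simplex, by a homeomorphism that preserves all simplices. So rigidity fails for merely continuous invertible steps.

## 7 Conclusions

Stability under truncation, strengthened by one derivative, separates trees from all other networks. On a tree, a smooth stable method can fix exact solutions, retain small singular values and converge linearly. On long rings and large grids, a differentiable stable step either stays in the orbit of the mode-wise changes of basis or loses a singular value to first order. For these formats and for overcomplete CP decompositions, smoothness, stability, exactness and linear convergence are incompatible in the stated ranges of ranks.

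The results do not exclude nonsmooth stable methods, nor smooth methods that are inexact and collapse small singular values, as SALSA does. For the CP format and for uniform ranks we proved rigidity of flows only, and grids with only uniform ranks admitted remain open.
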